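# The approximability of the $(\ell_2,\ell_q)$ Procrustes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the entrywise $\ell_q$ norm of $AU-B$ over the orthogonal or unitary $n\times n$ matrices $U$, for fixed $q$. A known convex relaxation gives the approximation ratio $2n^{|1/q-1/2|}$. For $1\le q<2$ we prove that this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the threshold for the $\ell_1$ Procrustes problem is $\sqrt n$, up to factors $n^{\varepsilon}$. For $2<q\le\infty$ we prove that approximation within $n^{(1/2-1/q)/3-\varepsilon}$ is NP-hard. The exact exponent in this second range remains open.

## Contents

1. Introduction
2. The $(\ell_2,\ell_q)$ Procrustes problem
3. Auxiliary results for the cases with $q\ne2$
4. The lower bounds in the cases $q\in[1,\infty]\setminus\{2\}$
5. Conclusions

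## 1 Introduction

In a Procrustes problem, two matrices $A$ and $B$ with corresponding rows are given, and $A$ is to be moved towards $B$ by a transformation from a prescribed class. The classical instance is

$$\text{minimize } \|AU-B\|_F\qquad\text{s. t. } U^*U=I. \tag{1.1}$$

Schönemann reduced it to one singular value decomposition [16].

Fankhänel and Benner [5] varied both ingredients of (1.1). They require $U$ to be an isometry of $\ell_p$, and they measure the residual by the entrywise $\ell_q$ norm. For $p\ne2$ they split the problem into an assignment problem and one-dimensional problems. They left open the cases $p=2$, $q\neq2$, which are the subject of the present paper.

Trendafilov treated the real case $q=1$ by a differential equation [18]. Fulová and Trnovská formulated Procrustes problems in several matrix norms as rank-constrained semidefinite programs [6]. Neither approach gives a worst-case ratio in polynomial time.

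Amir, Kovalsky and Dym found a convex relaxation which approximates the sum of the Euclidean norms of the residual rows within a constant factor [1]. A comparison of norms turns this into the ratio $O(n^{|1/q-1/2|})$ for the entrywise problem.

Hardness is known for other problems with orthogonality constraints. Examples are the noncommutative Grothendieck problem [4] and, for exact optimization, the unbalanced Procrustes problem [17]. We know of no published lower bound on the approximation ratio for the problem considered here.

The comparison of norms discards all information about how the error is distributed within a row, so one might hope to do much better. We prove the following, over $\mathbb R$ and over $\mathbb C$:

- For $1\le q<2$, the exponent $1/q-1/2$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, one cannot even distinguish data which fit apart from $n$ entries from data for which every $U$ leaves $n^{2-\varepsilon}$ substantial errors.
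- For $2<q\le\infty$, the exponent cannot be reduced below one third of $1/2-1/q$ unless $\mathrm P=\mathrm{NP}$.

Both reductions start from the fact that $Y=AU$ for some unitary $U$ exactly when $YY^*=AA^*$. For $q<2$, a small residual is nearly sparse and therefore cannot correlate with a dense random target. This makes the single equation $YY^*=AA^*$ split into many separate equations. For $q>2$, a small residual can be forced to nearly vanish in one corner and to have blocks of small trace. These two conditions suffice to encode graph colouring.

Several tools are borrowed. Random matrices serve as gadgets in hardness proofs for sparse vectors in subspaces [2], [3]. The union bound over a net of matrices follows Gluskin [8]. Lemma 3.5 adapts commutativity gadgets [10] and sequential measurement [11] from the theory of nonlocal games. Lemma 3.6 uses bent functions [13].

Chapter 2 states the results and recalls the upper bound. Chapter 3 collects the tools, and chapter 4 contains the two reductions.

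We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm and $|X|_q$ for the $\ell_q$ norm of the vector of all entries. The $j$-th row of $A$ is $a_{j\cdot}$. When matrices are divided into blocks of size $m\times m$, we put
$$\tau(X)=\tfrac1m\operatorname{tr}X,\qquad \|X\|_\tau=\|X\|_F/\sqrt m .$$
Then $\|XY\|_\tau\le\|X\|\,\|Y\|_\tau$, and a single block satisfies $|\tau(X)|\le\|X\|_\tau\le\|X\|$.

## 2 The $(\ell_2,\ell_q)$ Procrustes problem

**Definition 2.1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\mathcal U_n=\{U\in\mathbb F^{n\times n}\mid U^*U=I\}$. For $q\in[1,\infty]$, $n<N$ and $A,B\in\mathbb F^{N\times n}$ put*
$$\varrho_q(A,B)=\min_{U\in\mathcal U_n}|AU-B|_q,\qquad \theta=\Big|\frac1q-\frac12\Big|.$$

The residual $r_{2,q}$ of [5] equals $\varrho_q^{\,q}$ for $q<\infty$ and $\varrho_\infty$ for $q=\infty$. Throughout, $q$ is a fixed rational number or $\infty$, and inputs have rational real and imaginary parts.

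**Definition 2.2.** *An **$\alpha(n)$-approximation** is an algorithm which, given $A$, $B$ and $\eta\in(0,1)$, computes a number $v$ with*
$$\varrho_q(A,B)\le v\le\alpha(n)\,\varrho_q(A,B)+\eta$$
*in time polynomial in the input length and $\log(1/\eta)$. A randomized one must succeed with probability at least $2/3$.*

A method which computes a good matrix $U$ also provides such a number, so our lower bounds apply to it.

**Theorem 2.3.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\varepsilon>0$.*

*(i) For every $q\in[1,\infty]$ there is a deterministic $2n^\theta$-approximation.*

*(ii) For $q\in[1,2)$ there is no randomized $n^{\theta-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for $N=n+1$.*

*(iii) For $q\in(2,\infty]$ there is no deterministic $n^{\theta/3-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$. This holds even for $N\le2n$.*

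Item (i) is essentially contained in [1]. Item (ii) will follow from a statement which does not involve $q$.

**Theorem 2.4.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes the following two cases for $A,B\in\mathbb F^{(n+1)\times n}$.*

*(a) For some $U\in\mathcal U_n$, the residual $AU-B$ is within Frobenius distance $2^{-n}$ of a matrix with exactly $n$ nonzero entries, all of modulus one.*

*(b) For every $U\in\mathcal U_n$, the residual $AU-B$ has Frobenius distance at least $n^{1/2-\varepsilon}$ from every matrix with at most $n^{2-\varepsilon}$ nonzero entries.*

The term $2^{-n}$ only accounts for rounding $A$ to a rational matrix.

### 2.1 The upper bound

We recall the method of [1] in the form needed here. Let $h(X)$ be the $\ell_q$ norm of the vector with entries
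$$\|a_{j\cdot}X-b_{j\cdot}\|_2+\|b_{j\cdot}X^*-a_{j\cdot}\|_2,\qquad j=1,\dots,N.$$

**Algorithm 2.5.**

*Input:* $A,B\in\mathbb F^{N\times n}$. *Output:* $\hat U\in\mathcal U_n$.

1.) Minimize the convex function $h$ over $\|X\|_F\le\sqrt n$.

2.) Compute a singular value decomposition $X=W\Sigma V^*$ of the minimizer and set $\hat U:=WV^*$.

*Proof of Theorem 2.3 (i).* Let $|X|_{2,q}$ be the $\ell_q$ norm of the vector of Euclidean row norms of $X$. With $a=a_{j\cdot}W$ and $b=b_{j\cdot}V$ we have
$$(a-b)(I+\Sigma)=(a\Sigma-b)-(b\Sigma-a).$$
Since $\|(I+\Sigma)^{-1}\|\le1$, this gives $|A\hat U-B|_{2,q}\le h(X)$. For every $U\in\mathcal U_n$,
$$h(X)\le h(U)=2|AU-B|_{2,q}.$$
The quotient $|\cdot|_q/|\cdot|_{2,q}$ lies in $[1,n^\theta]$ if $q\le2$, and in $[n^{-\theta},1]$ if $q\ge2$. The ratio $2n^\theta$ follows.

Step 1 can be carried out to any additive accuracy in polynomial time [9]. After an arbitrarily small perturbation $X$ is nonsingular, and its polar factor can be computed to any accuracy in polynomial time as well. □

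## 3 Auxiliary results for the cases with $q\ne2$

### 3.1 Some elementary statements

**Lemma 3.1.**

*(i) For $A,Y\in\mathbb F^{N\times n}$, there is $U\in\mathcal U_n$ with $Y=AU$ if and only if $YY^*=AA^*$.*

*(ii) A unitary polar factor $U$ of a square matrix $X$ satisfies $\|X-U\|_F\le\|XX^*-I\|_F=\|X^*X-I\|_F$.*

*(iii) Let $q<2$, and let $X^{(s)}$ retain $s\ge1$ entries of $X$ of largest modulus. Then $\|X-X^{(s)}\|_F\le s^{-\theta}|X|_q$.*

*Proof.* Item (i) is standard. Item (ii) follows from $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$. In (iii), the discarded entries have modulus at most $s^{-1/q}|X|_q$. Hence their squared moduli sum to at most $(s^{-1/q}|X|_q)^{2-q}|X|_q^q$. □

### 3.2 Random sign matrices

A *normalized sign matrix* is an $m\times m$ matrix with independent entries uniform in $\{\pm m^{-1/2}\}$. We quote [14, Corollary 2.4] and [19, Theorem 4.4.5].

**Proposition 3.2.** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following properties.*

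*(i) If $\xi$ is a vector of independent uniform signs, $T\neq0$ a real matrix and $y$ a fixed vector, then*
$$\Pr\big(\|T\xi-y\|_2<\tfrac12\|T\|_F\big)\le2\exp\big(-\kappa_1\|T\|_F^2/\|T\|^2\big).$$

*(ii) A normalized sign matrix has spectral norm at most $\kappa_2$ with probability at least $1-2e^{-m}$.*

For $L,R\in\mathbb C^{m\times m}$ define
$$\Delta(L,R)^2=\|L+\tau(R)I\|_\tau^2+\|R-\tau(R)I\|_\tau^2=\|L\|_\tau^2+\|R\|_\tau^2+2\Re\big(\tau(L)\overline{\tau(R)}\big).$$
Thus $\Delta$ is small exactly when $-L$ and $R$ are close to the same multiple of $I$. Note that $\Delta(L,0)=\|L\|_\tau$ and $\Delta(0,R)=\|R\|_\tau$.

**Lemma 3.3.** *Let $L,R,L',D\in\mathbb C^{m\times m}$ with $\|L\|,\|R\|,\|L'\|\le b$. Assume $\Delta(L,R)\ge\eta>0$ and $m\ge8b^2/\eta^2$. Then a normalized sign matrix $H$ satisfies*
$$\Pr\big(\|LH+HR+L'H^T+D\|_\tau\le\eta/3\big)\le2\exp\Big(-\frac{\kappa_1\eta^2m^2}{18\,b^2}\Big).$$

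*Proof.* Regard $LH+HR+L'H^T$ as $T\xi$, where $\xi$ lists the signs of $H$ and $T$ is a real linear map. Then $\|T\|\le3b/\sqrt m$ and $\|T\|_F^2=\mathbb E\|T\xi\|_2^2$.

For fixed $X$ we have $\mathbb E\,HXH^T=\mathbb E\,H^TXH=\tau(X)I$ and $\mathbb E\,HXH=X^T/m$. Consequently
$$\mathbb E\|LH+HR\|_F^2=m\,\Delta(L,R)^2$$
and
$$\big|\mathbb E\operatorname{tr}\big((LH+HR)HL'^*\big)\big|=\big|\tau\big((L+R^T)L'^*\big)\big|\le2b^2 .$$
Hence $\|T\|_F^2\ge m\eta^2-4b^2\ge m\eta^2/2$. In particular $\frac12\|T\|_F>\eta\sqrt m/3$, and Proposition 3.2 (i) applies. □

### 3.3 Linear systems with unimodular unknowns

**Lemma 3.4.** *There is an absolute constant $\varepsilon_0>0$ such that the following problem is NP-hard for both fields. The input is a matrix $C\in\{0,1\}^{r\times d}$ with $r<d$ and at most three ones per row, and a vector $g\in\mathbb F^r$ of Gaussian integers of modulus at most $3$. One has to distinguish:*

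- *YES: some $z\in\mathbb F^d$ satisfies $|z_j|=1$ for all $j$ and $Cz=g$.*
- *NO: no $z\in\mathbb F^d$ satisfies $\big||z_j|-1\big|\le\varepsilon_0$ for all $j$ and $\|Cz-g\|_\infty\le\varepsilon_0$.*

*Proof.* Positive one-in-three satisfiability is NP-complete [15], [7]. For $\mathbb F=\mathbb R$, write $z_j+z_k+z_l=-1$ for each clause.

For $\mathbb F=\mathbb C$, give each variable two unknowns with $z_j+z_j'=1+i$. The unimodular solutions of this equation are $(1,i)$ and $(i,1)$. Write $z_j+z_k+z_l=1+2i$ for each clause.

In both cases the unimodular solutions of the system correspond to the satisfying assignments, with $1$ meaning true. If the linear system is inconsistent, replace it by $z_1=0$. Otherwise delete redundant clause equations until the equations are independent. Adding unused unknowns ensures $r<d$.

Consider an approximate solution of a consistent system. If $\varepsilon_0$ is small, each used unknown lies within $1/10$ of $\{1,-1\}$ or of $\{1,i\}$, respectively. In the complex case this follows by compactness from the single equation $z_j+z_j'=1+i$. After rounding, each equation is violated by a Gaussian integer of modulus less than one, so it holds exactly. □

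### 3.4 Colourings and nearly orthogonal projections

Let $\Omega=\mathbb Z_2^2\times\mathbb Z_2$ carry the uniform distribution. By a projection we always mean a Hermitian one.

**Lemma 3.5.** *From a graph $G$ on $\nu$ vertices one can compute in polynomial time a set $\mathcal E$ with $|\mathcal E|\ge\nu$, numbers $p_e$ for $e\in\mathcal E$, and a set $\mathcal D$ of pairs of distinct elements of $\mathcal E$, such that the following holds with an absolute constant $\kappa_3>0$.*

*(i) If $G$ is 4-colourable, there are sets $\Omega_e\subseteq\Omega$ of probability $p_e$ with $\Omega_e\cap\Omega_f=\emptyset$ for all $\{e,f\}\in\mathcal D$.*

*(ii) Let $\beta\le\kappa_3\nu^{-6}$. Suppose that for some $m$ there are projections $P_e\in\mathbb C^{m\times m}$ with $|\tau(P_e)-p_e|\le\beta$ for all $e$, and $\tau(P_eP_f)\le\beta$ for all $\{e,f\}\in\mathcal D$. Then $G$ is 4-colourable.*

*Proof.* The elements of $\mathcal E$ are formal symbols, called events. We describe each by the subset of $\Omega$ which it denotes when a proper colouring $\chi$ with colours in $\mathbb Z_2^2$ is given. Its probability will not depend on $\chi$, and we take it as $p_e$. The events are:

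- the *basic* events $(v,c)=\{(s,t)\mid\chi(v)+s=c\}$, for each vertex $v$ and colour $c$;
- the event $h=\{(s,t)\mid t=1\}$;
- the symmetric difference $\hat a=a\triangle h$, for each basic $a$;
- the four atoms generated by each *linked pair*.

Here the linked pairs are $(a,h)$ and $(\hat a,b)$, for all basic $a,b$. The two events of a linked pair are independent, so the probabilities of the atoms are known.

We list the following partitions of $\Omega$:

- the four basic events of a vertex;
- the four atoms of a linked pair;
- an event $w$ together with the two atoms of a linked pair which lie outside $w$, where $w$ is a member of that pair, or $w=\hat a$ and the pair is $(a,h)$.

Let $\mathcal D$ consist of all pairs within a listed partition, and of the pairs $\{(v,c),(v',c)\}$ for edges $vv'$. Then (i) holds by construction.

For (ii), write $X\approx X'$ if $\|X-X'\|_\tau=O(\sqrt\beta)$. For pairs in $\mathcal D$ we have $\|P_eP_f\|_\tau^2=\tau(P_eP_f)\le\beta$. For each listed partition,
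$$\Big\|I-\sum_eP_e\Big\|_\tau^2=1-\sum_e\tau(P_e)+\sum_{e\ne f}\tau(P_eP_f)=O(\beta).$$
Hence each $P_w$ from the third item is approximately the sum of the projections of the two atoms inside $w$.

Put $T_e=I-2P_e$. Multiplying these sums gives $T_xT_y\approx T_yT_x$ for linked pairs $(x,y)$, and $T_{\hat a}\approx T_aT_h$. For basic $a,b$, the matrix $T_b$ therefore commutes approximately with both factors of $T_a\approx T_{\hat a}T_h$. Thus $P_aP_b\approx P_bP_a$.

Number the basic events $1,\dots,4\nu$. Put $P_j^1=P_j$ and $P_j^0=I-P_j$, and draw $x\in\{0,1\}^{4\nu}$ with probability $\|P_{4\nu}^{x_{4\nu}}\cdots P_1^{x_1}\|_\tau^2$. With $\Psi_j(X)=\frac12(X+T_jXT_j)$ we have, for $j<l$,
$$\Pr(x_j=1)=\tau(P_j),\qquad\Pr(x_j=x_l=1)=\tau\big(P_l\,\Psi_{l-1}\cdots\Psi_{j+1}(P_j)\big).$$
Each $\Psi$ is a contraction for $\|\cdot\|_\tau$ and moves $P_j$ by $O(\sqrt\beta)$. So the second probability is $\tau(P_jP_l)+O(\nu\sqrt\beta)$. It follows that the nonnegative integer
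$$\sum_v\Big(1-\sum_cx_{(v,c)}\Big)^2+\sum_{vv'\text{ edge}}\ \sum_cx_{(v,c)}x_{(v',c)}$$
has expectation $O(\nu^3\sqrt\beta)$. For small $\kappa_3$ this is less than one. The integer then vanishes for some $x$, and this $x$ is a proper colouring. □

### 3.5 Projections with small entries

**Lemma 3.6.** *If $m=64^t$, there are mutually orthogonal real projections $\Pi_\omega\in\mathbb R^{m\times m}$, $\omega\in\Omega$, with $|\Pi_\omega-I/8|_\infty\le m^{-1/2}$.*

*Proof.* Identify $\Omega$ with the field $GF(8)$. Index the coordinates by $(x,y)\in\Omega^t\times\Omega^t$ and put $f(x,y)=\sum_jx_jy_j$. With the symmetric orthogonal Walsh–Hadamard matrix $W$, let $\Pi_\omega=W\operatorname{diag}(1_{f=\omega})W$. Then
$$\Pi_\omega-\tfrac18I=\tfrac18\sum_{\psi\ne1}\psi(\omega)\,W\operatorname{diag}(\psi\circ f)\,W,$$
where $\psi$ runs through the seven nontrivial additive characters. An entry of $W\operatorname{diag}(\psi\circ f)W$ is the average of $\psi(f(x,y))$ against a character of $(x,y)$. The sum over $y$ vanishes for all but one $x$, so this entry is $\pm m^{-1/2}$. □

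## 4 The lower bounds in the cases $q\in[1,\infty]\setminus\{2\}$

### 4.1 The case $q\in[1,2)$

We may assume that $d$ in Lemma 3.4 exceeds any given constant, by adding unused unknowns. The matrices below consist of $m\times m$ blocks. The block rows are labelled $0,1,\dots,d+r$ and the block columns $1,\dots,d,1',\dots,d'$. Thus there are $n=2dm$ columns and at most $n$ rows. We write $E_j$ for the $j$-th block row of a matrix $E$.

**Algorithm 4.1.**

*Input:* An instance $(C,g)$ of Lemma 3.4 and a perfect square $m\ge d^5$.

*Output:* A target $B$ and a Hermitian matrix $\Gamma$.

1.) Draw independent normalized sign matrices $H_1,\dots,H_{d+r}$.

2.) For $j\le d$ and $k\le r$ set
$$B_{j,j'}:=H_j,\qquad B_{0,j}:=-H_j^T,\qquad B_{d+k,j'}:=c_{kj}H_{d+k}.$$
All other blocks of $B$ are zero.

3.) Define a square matrix $K$, with block rows and columns $0,\dots,d+r$, by
$$K_{0,0}:=dI,\qquad K_{j,j}:=I\ \ (1\le j\le d),\qquad K_{d+k,0}=K_{0,d+k}^*:=\bar g_kH_{d+k}.$$
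All other blocks of $K$ are zero.

4.) Set $\Gamma:=BB^*+K$.

The equation $(B+E)(B+E)^*=\Gamma$ is equivalent to the vanishing of
$$\mathcal R(E)=BE^*+EB^*+EE^*-K .$$
For $1\le j,l\le d$ and $1\le k\le r$, the following are blocks of $\mathcal R(E)$:

$$\mathcal R_{j,0}=H_jE_{0,j'}^*-\sum_{l=1}^dE_{j,l}H_l+E_jE_0^*,\tag{4.1}$$

$$\mathcal R_{j,l}=H_jE_{l,j'}^*+E_{j,l'}H_l^T+E_jE_l^*-\delta_{jl}I,\tag{4.2}$$

$$\mathcal R_{d+k,0}=H_{d+k}\Big(\sum_{j=1}^dc_{kj}E_{0,j'}-g_kI\Big)^*-\sum_{l=1}^dE_{d+k,l}H_l+E_{d+k}E_0^*.\tag{4.3}$$

**Lemma 4.2.** *For a YES instance and every outcome of step 1, there is a matrix $E$ over $\mathbb F$ with $\mathcal R(E)=0$ which has exactly $n$ nonzero entries, all of modulus one.*

*Proof.* Let $z$ be a solution. Put $E_{j,j}=\bar z_jI$ and $E_{0,j'}=z_jI$, and let all other blocks vanish. Then (4.1) equals $\bar z_jH_j-\bar z_jH_j=0$. The block (4.2) vanishes because $|z_j|=1$, and (4.3) vanishes because $Cz=g$.

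Moreover $\mathcal R_{0,0}=(\sum_j|z_j|^2-d)I=0$. In the blocks $\mathcal R_{d+k,l}$ with $l\ge1$ every term is zero. The remaining blocks are adjoints of those considered. □

**Lemma 4.3.** *For a NO instance with $d$ larger than an absolute constant, the following holds with probability at least $9/10$. Whenever $E$ is a matrix over $\mathbb F$ with $\mathcal R(E)=0$, and $S$ has at most $d^{-5}m^2$ nonzero entries, then $\|E-S\|_\tau>d^{-3}$.*

*Proof.* Put $s=\lfloor d^{-5}m^2\rfloor$. Let $\mathcal K$ be the set of all $E$ over $\mathbb F$ with $\|E\|\le d$ which lie within $\|\cdot\|_\tau$-distance $d^{-3}$ of a matrix with at most $s$ nonzero entries. This set is not random.

*A net.* The sparse approximants have $\|\cdot\|_\tau$-norm at most $d^2$. There are at most $(en^2/s)^s$ supports of size $s$. For each support, the ball of radius $d^2$ is covered by $(3d^5)^{2s}$ balls of radius $d^{-3}$. Hence $\mathcal K$ contains a $4d^{-3}$-net $\mathcal N$ with
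$$\log|\mathcal N|=O(d^{-5}m^2\log d).\tag{4.4}$$

*Tests.* Fix $E\in\mathcal N$. A test consists of one block of $\mathcal R(E)$ and one of the random matrices, called $H$. Conditionally on the other random matrices, the block has the form $LH+HR+L'H^T+D$. We use the following tests, of which there are at most $3d^2$.

| block | $H$ | $L$ | $R$ | $L'$ |
|---|---|---|---|---|
| (4.1) | $H_j$ | $-E_{j,j}$ | $E_{0,j'}^*$ | $0$ |
| (4.1) | $H_l$, $l\ne j$ | $-E_{j,l}$ | $0$ | $0$ |
| (4.2) | $H_j$ | $0$ | $E_{l,j'}^*$ | $\delta_{jl}E_{j,j'}$ |
| (4.3) | $H_{d+k}$ | $0$ | $(\sum_jc_{kj}E_{0,j'}-g_kI)^*$ | $0$ |

The matrices $L,R,L'$ are not random and have norm at most $4d$. Say that a test *fails* if $\Delta(L,R)\ge1/d$ although its block has $\|\cdot\|_\tau$-norm at most $1/(3d)$.

By Lemma 3.3 with $b=4d$ and $\eta=1/d$, a test fails with probability at most $2\exp(-\kappa_1m^2/(288d^4))$. For large $d$ this outweighs (4.4). Together with Proposition 3.2 (ii), we obtain with probability at least $9/10$ that no test fails for any $E\in\mathcal N$, and that all $\|H_j\|\le\kappa_2$. Assume this event from now on.

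*Decoding.* The matrix $B$ has at most $5d$ nonzero blocks, so $\|B\|=O(\sqrt d)$. Also $\|K\|=O(d)$, and hence $\|\Gamma\|=O(d)$. Every solution of $\mathcal R(\tilde E)=0$ therefore has $\|\tilde E\|\le\|\Gamma\|^{1/2}+\|B\|\le d$.

If the assertion were false, some solution $\tilde E$ would belong to $\mathcal K$. A nearest net point $E$ then satisfies
$$\|\mathcal R(E)\|_\tau\le(2\|B\|+2d)\cdot4d^{-3}\le\frac1{3d}.$$
As no test fails, $\Delta(L,R)<1/d$ in every test.

Put $z_j=\tau(E_{0,j'})\in\mathbb F$. The first three rows of the table give
$$\|E_{j,j}-\bar z_jI\|_\tau<1/d,\qquad\|E_{j,l}\|_\tau<1/d\ \ (l\ne j),\qquad\|E_{j,l'}\|_\tau<1/d\ \ (1\le l\le d).$$
Thus $\|E_j\|_\tau=|z_j|+O(d^{-1/2})$. The trace of (4.2) with $l=j$ gives $\|E_j\|_\tau^2=1+O(1/d)$. Consequently $|z_j|=1+O(d^{-1/2})$.

The last row of the table gives $\|Cz-g\|_\infty<1/d$. For large $d$ this contradicts the NO property. □

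*Proof of Theorem 2.4.* Take $m=d^{2t}$, where $t=t(\varepsilon)\ge3$ is so large that
$$d^{-5}m^2\ge n^{2-\varepsilon}\qquad\text{and}\qquad d^{-3}\sqrt m\ge n^{1/2-\varepsilon}+1.$$
Run Algorithm 4.1. If $\Gamma$ is not positive semidefinite, then $(C,g)$ is not a YES instance, by Lemma 4.2, and we answer NO.

Otherwise extend $\Gamma^{1/2}$ by zero columns to $n$ columns. Let $A$ be a rational approximation of this matrix with Frobenius error at most $2^{-n}$. Extend $A$ and $B$ by zero rows to $n+1$ rows. All this takes polynomial time.

By Lemma 3.1 (i), before the rounding the residuals $AU-B$ are exactly the solutions of $\mathcal R(E)=0$, extended by zero rows. A YES instance therefore always yields case (a). With probability at least $9/10$, a NO instance is rejected or yields case (b). An algorithm distinguishing (a) from (b) would thus place an NP-hard problem in BPP. □

*Proof of Theorem 2.3 (ii).* Apply Theorem 2.4 with a small $\varepsilon'<\varepsilon/2$. In case (a) we have $\varrho_q\le n^{1/q}+1$ for large $n$. In case (b), Lemma 3.1 (iii) and the identity $2\theta+\frac12=\frac1q+\theta$ give
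$$\varrho_q\ge\lfloor n^{2-\varepsilon'}\rfloor^{\theta}\,n^{1/2-\varepsilon'}\ge\tfrac12\,n^{1/q+\theta-3\varepsilon'/2}.$$
An $n^{\theta-\varepsilon}$-approximation separates these two cases. □

**Remark 4.4.** For every admissible $m$, Lemmas 4.2 and 4.3 give a gap of order at least $n^\theta d^{-7}$. Take $m=4^{\lceil\sqrt d\,\rceil}$. An $n^\theta/(\log n)^{15}$-approximation would then solve positive one-in-three satisfiability with $d$ variables in randomized time $2^{O(\sqrt d)}$. Under the randomized exponential time hypothesis, Algorithm 2.5 is therefore optimal for $q<2$ up to a polylogarithmic factor.

**Remark 4.5.** Theorem 2.4 also applies to other entrywise losses. Multiply $A$ and $B$ by $n$. In case (a), some residual has $n$ entries of modulus $O(n)$, and its other entries are exponentially small. In case (b), every residual has at least $\lfloor n^{2-\varepsilon}\rfloor$ entries of modulus at least $\frac12n^{1/2-\varepsilon}$.

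Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no $\delta>0$ can the sum of the Huber losses of the entries be approximated within $n^{1/2-\delta}$. The same holds for Tukey's bounded biweight loss with the factor $n^{1-\delta}$.

### 4.2 The case $q\in(2,\infty]$

We reduce from 4-colourability, which is NP-complete [7]. Let $\mathcal E$, $p_e$ and $\mathcal D$ be as in Lemma 3.5, and put $k=3|\mathcal E|$. By adding isolated vertices we may assume that $k$ is large.

Assign to each index $a\in\{1,\dots,k\}$ an event $e(a)$, so that every event has three indices. Distinct indices of the same event are *twins*. Indices $a,b$ with $\{e(a),e(b)\}\in\mathcal D$ are *rivals*.

**Definition 4.6.** *Let $M\in\{0,1\}^{k\times k}$ be the adjacency matrix of the rivals. Let $S$ be the skew-symmetric matrix with $S_{ab}=1$ for twins $a<b$, and with zeros at all non-twin positions. Put*
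$$\Lambda=k^{20}\operatorname{diag}(1,\dots,k),\quad D=\Lambda+M,\quad L=D^{1/2},\quad F=S-M,\quad V=\operatorname{diag}(1-2p_{e(a)}).$$
*We identify these matrices with their Kronecker products with $I_m$. For $O\in\mathbb C^{km\times km}$ put*
$$\Phi(O)=(O-I)^*M(O-I)+SO-O^*S,\qquad Y(O)=\begin{bmatrix}L^{-1}&O\\O^*L+FL^{-1}&-I\end{bmatrix}.$$
*Finally, let $A_0=Y(I)$, $B_0=Y(V)$ and $\Gamma=A_0A_0^*$.*

The subscripts $11,12,21,22$ on $Y$, $E$, $\Gamma$ and $\Theta$ will refer to this division into four quarters. Multiplication gives

$$Y(O)Y(O)^*=\begin{bmatrix}D^{-1}+OO^*&D^{-1}F^T\\FD^{-1}&O^*\Lambda O+\Phi(O)+I-M+FD^{-1}F^T\end{bmatrix}.\tag{4.5}$$

Both diagonal quarters of $\Gamma$ are at least $I$, and $\|FD^{-1}\|\le1/2$. Hence $\Gamma\succeq I/2$.

For a block diagonal matrix $Z=\operatorname{diag}(Z_a)$ we have

$$\Phi(Z)_{ab}=M_{ab}(Z_a-I)^*(Z_b-I)+S_{ab}(Z_b-Z_a^*).\tag{4.6}$$

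Call $O$ *admissible* if $O=\operatorname{diag}(I-2P_{e(a)})$, where the $P_e$ are projections with $P_eP_f=0$ for $\{e,f\}\in\mathcal D$. An admissible $O$ is unitary, commutes with $\Lambda$ and satisfies $\Phi(O)=0$. Therefore

$$Y(O)Y(O)^*=\Gamma\qquad\text{for admissible }O.\tag{4.7}$$

The next lemma is an approximate converse.

**Lemma 4.7.** *There is an absolute constant $\gamma$ such that the following holds for large $k$ and every $m$. Let $Y\in\mathbb C^{2km\times2km}$ satisfy $YY^*=\Gamma$, and put $E=Y-B_0$. Suppose that $\|E_{11}\|_\tau\le k^{-\gamma}$, and that $|\tau(X)|\le k^{-\gamma}$ for every $m\times m$ block $X$ of $E$. Then $G$ is 4-colourable.*

*Proof.* Call a quantity *negligible* if it is bounded by $k^{O(1)-\gamma/2}$, where the $O(1)$ does not depend on $\gamma$ or $m$. Write $X\approx X'$ if $\|X-X'\|_\tau$ is negligible. All matrices below have spectral norm $k^{O(1)}$.

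*Step 1: $E_{22}\approx0$.* Put $\Theta=\Gamma^{-1}$ and
$$f(Y)=\tau(Y_{22}^*\Theta_{22}Y_{22})-\tau(Y_{11}^*\Theta_{11}Y_{11})-2\Re\,\tau(Y_{11}^*\Theta_{12}Y_{21}).$$
If $Y$ is square and $YY^*=\Gamma$, then $Y^*\Theta Y=I$. Take the trace of the upper left quarter of this identity and insert $Y_{21}Y_{21}^*=\Gamma_{22}-Y_{22}Y_{22}^*$. The result is
$$f(Y)=f_0:=\tau(\Theta_{22}\Gamma_{22})-k.$$

The map $O\mapsto f(Y(O))$ is real-affine, since the diagonal quarters of $Y(O)$ are constant. By (4.7) it equals $f_0$ at every admissible $O$. Let $O_e$ be the admissible matrix with $P_e=I$ and all other projections zero. Since $V=I+\sum_ep_e(O_e-I)$ is an affine combination of admissible matrices, $f(B_0)=f_0$ as well.

Now expand $0=f(B_0+E)-f(B_0)$. The terms linear in $E$ are combinations of the numbers $\tau(X)$ and their conjugates, for blocks $X$ of $E$. Each quadratic term except $\tau(E_{22}^*\Theta_{22}E_{22})$ contains $E_{11}$. Hence
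$$\tau(E_{22}^*\Theta_{22}E_{22})\le k^{O(1)-\gamma}.$$
As $\Theta_{22}\succeq I/\|\Gamma\|$, we get $E_{22}\approx0$.

*Step 2: $Y\approx Y(O)$ for a unitary $O$.* We now know $Y_{11}\approx L^{-1}$ and $Y_{22}\approx-I$. The upper left quarter of $YY^*=\Gamma$ gives $Y_{12}Y_{12}^*\approx I$. By Lemma 3.1 (ii), $Y_{12}\approx O$ with $O$ unitary.

The lower left quarter gives $Y_{21}L^{-1}-O^*\approx FD^{-1}$. Thus $Y\approx Y(O)$. The lower right quarter of (4.5) then gives $O^*\Lambda O+\Phi(O)\approx\Lambda$. Multiplying by $O$, we obtain for the $m\times m$ blocks

$$k^{20}(a-b)\,O_{ab}+\big(O\Phi(O)\big)_{ab}\approx0.\tag{4.8}$$

Moreover, all blocks of $O-V$ have negligible normalized trace. Fix $\gamma$ so large that all these negligible quantities are at most $k^{-50}$.

*Step 3: $O$ is nearly block diagonal.* We have $\|\Phi(O)\|\le5k$. So (4.8) gives $\|O_{ab}\|_\tau\le6k^{-19}$ for $a\ne b$, and therefore $\|O_{aa}O_{aa}^*-I\|_\tau\le6k^{-18}$.

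Let $Z_a$ be a unitary polar factor of $O_{aa}$, and let $Z=\operatorname{diag}(Z_a)$. Then $\|O-Z\|_\tau=O(k^{-17})$. On unitary matrices the map $O\mapsto O\Phi(O)$ is $O(k)$-Lipschitz for $\|\cdot\|_\tau$. Taking traces in (4.8), and using $|\tau(O_{ab})|\le k^{-50}$ for $a\ne b$, we obtain

$$\tau\big(Z_a\Phi(Z)_{ab}\big)=O(k^{-16})\quad(a\ne b),\qquad\tau(Z_a)=1-2p_{e(a)}+O(k^{-17}).\tag{4.9}$$

*Step 4: the projections.* For twins $a,b$, (4.6) and (4.9) give $\tau(Z_aZ_b)=1+O(k^{-16})$. Hence
$$\|Z_b-Z_a^*\|_\tau^2=2-2\Re\,\tau(Z_aZ_b)=O(k^{-16}).$$
Apply this to the three pairs of indices of an event $e$. The three unitary matrices are then within $O(k^{-8})$ of each other and of their adjoints.

Every unimodular $\zeta$ is within $|\zeta-\bar\zeta|$ of $1$ or $-1$. By the spectral theorem, the three matrices are therefore within $O(k^{-8})$ of $I-2P_e$ for one projection $P_e$.

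For rivals $a,b$ with events $e,f$ we have
$$\tau\big(Z_a\Phi(Z)_{ab}\big)=\tau\big((I-Z_a)(Z_b-I)\big)=-4\tau(P_eP_f)+O(k^{-8}).$$
So (4.9) yields $\tau(P_eP_f)=O(k^{-8})$ on $\mathcal D$, and $\tau(P_e)=p_e+O(k^{-8})$. Since $\nu\le k$, Lemma 3.5 (ii) applies. □

It remains to impose the hypotheses of Lemma 4.7 through the $\ell_q$ norm. For $q>2$, spreading a column over many columns lowers its $\ell_q$ norm. We use this to weight the four quarters differently.

*Proof of Theorem 2.3 (iii).* Let $\rho\ge k$ be a power of $8$, to be chosen below, and put
$$m=\rho^2,\qquad n=km(1+\rho),\qquad w=\rho^\theta,\qquad\mu=m^{2/q-1/2}.$$
With the row vector $u=\rho^{-1/2}(1,\dots,1)$ of length $\rho$, define
$$J=\begin{bmatrix}I_{km}&0\\0&I_{km}\otimes u\end{bmatrix},\qquad Q=I_n-J^TJ,\qquad W=\begin{bmatrix}I_{km}&0\\0&w^{-1}I_{km}\end{bmatrix}.$$
Then $JJ^T=I$, and $Q$ is a projection. The instance is
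$$A=\begin{bmatrix}WA_0J\\2^nQ\end{bmatrix},\qquad B=\begin{bmatrix}WB_0J\\2^nQ\end{bmatrix},$$
which has $n<N\le2n$.

For $U_0\in\mathcal U_{2km}$, the matrix $U=J^TU_0J+Q$ belongs to $\mathcal U_n$. Its residual consists of $WEJ$ and zero rows, where $E=A_0U_0-B_0$. Since $|X\otimes u|_q=w^{-1}|X|_q$,

$$|AU-B|_q=\Big\|\big(|E_{11}|_q,\ w^{-1}|E_{12}|_q,\ w^{-1}|E_{21}|_q,\ w^{-2}|E_{22}|_q\big)\Big\|_q.\tag{4.10}$$

*Suppose that $G$ is 4-colourable.* With the sets of Lemma 3.5 (i) and the projections of Lemma 3.6, put $P_e=\sum_{\omega\in\Omega_e}\Pi_\omega$. The corresponding admissible matrix $O$ is real and satisfies $|O-V|_\infty\le16m^{-1/2}$.

By (4.7), $Y(O)=A_0U_0$ for a real orthogonal $U_0$. Here
$$E_{11}=E_{22}=0,\qquad E_{12}=O-V,\qquad E_{21}=(O-V)^*L.$$
All entries of $E$ are thus bounded by $k^{O(1)}m^{-1/2}$, and (4.10) gives

$$\varrho_q(A,B)\le k^{O(1)}\mu/w.\tag{4.11}$$

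*Suppose that $G$ is not 4-colourable.* We claim that

$$\varrho_q(A,B)\ge T:=\tfrac12k^{-\gamma-1}\mu.\tag{4.12}$$

Assume that $|AU-B|_q<T$ for some $U\in\mathcal U_n$. The lower rows give $\|QU-Q\|_F\le\delta:=n^22^{-n}$. In an orthonormal basis adapted to $\ker Q\oplus\operatorname{ran}Q$, write
$$U=\begin{bmatrix}U_1&U_2\\U_3&U_4\end{bmatrix}.$$
Then $\|U_4-I\|_F\le\delta$, $\|U_2\|_F=\|U_3\|_F\le\delta$ and $\|U_1^*U_1-I\|_F\le\delta$. By Lemma 3.1 (ii), $U$ is within $4\delta$ of a matrix $J^TU_0J+Q$ with $U_0\in\mathcal U_{2km}$.

Both $\|WA_0J\|$ and $1/T$ are $n^{O(1)}$. For this $U_0$ the quantity (4.10) is therefore at most $2T$. Hölder's inequality gives
$$\|E_{11}\|_\tau\le m^{-1/2}(km)^{1-2/q}\cdot2T\le k^{-\gamma}.$$
Since $w^2=m^\theta=m^{1/2-1/q}$, every $m\times m$ block $X$ of $E$ satisfies
$$|\tau(X)|\le m^{-1/q}|X|_q\le m^{-1/q}w^2\cdot2T=k^{-\gamma-1}.$$
Lemma 4.7, applied to $Y=A_0U_0$, shows that $G$ is 4-colourable. This contradiction proves (4.12).

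*The gap.* We have $n\le2k\rho^3$. The quotient of the bounds (4.12) and (4.11) is therefore at least
$$w/k^{O(1)}\ge n^{\theta/3}/k^{O(1)}.$$
Let $\rho$ be the smallest power of $8$ above $k^t$, for a sufficiently large constant $t=t(\varepsilon)$. Then the quotient exceeds $4n^{\theta/3-\varepsilon}$, and the instance has polynomial size.

Finally, round all entries to rational numbers with error at most $2^{-n}$. This changes $\varrho_q$ by at most $n^{O(1)}2^{-n}$, whereas both bounds are at least $n^{-O(1)}$. An $n^{\theta/3-\varepsilon}$-approximation would thus decide 4-colourability in polynomial time. □

## 5 Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the $(\ell_2,\ell_q)$ Procrustes problem loses a power of the dimension for every fixed $q\ne2$, over both fields.

For $q\in[1,2)$ the optimal exponent is exactly $1/q-1/2$ under this assumption, and one convex program followed by a polar decomposition attains it. So an error measure which is robust against outlying rows admits a constant ratio [1], while the $\ell_1$ measure for outlying entries has the threshold $\sqrt n$.

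Two questions remain open. For $q\in(2,\infty]$, we have only located the optimal exponent between $\theta/3$ and $\theta$. For $q\in[1,2)$, our reduction is randomized, and we do not know whether the sharp bound already follows from $\mathrm P\ne\mathrm{NP}$.
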